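# Transportability of Experimental Results When the Same Subjects Are Seen in Both Environments

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of transportability treats the laboratory and the field as sources of unrelated samples. Often the same people can be found in both, and their records can be linked. This article determines which causal effects in the field become identifiable through linking. Given a selection diagram and a limit on how often each mechanism can be run on one subject, it gives a necessary and sufficient graphical condition for transportability and an algorithm that produces the transport formula. When the variables have arbitrary finite ranges, all that matters is whether each limit is zero, positive and finite, or absent. Zero limits give the s-hedge criterion of Bareinboim and Pearl. One laboratory session transports strictly more effects, and no fixed number of sessions improves on it. Unlimited sessions transport more still, and the decision problem then changes from polynomial to NP-complete. For finite limits, the characterization extends to confounders that may change between occasions.

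## 1 Introduction

An experimental finding may fail to generalize because the subjects are unrepresentative, or because the setting is. In the second case the investigator has an extra option: recruit subjects whose behavior in the field is on record, and attach each record to that person's laboratory results. Drivers with logged trips can be put in a simulator, and people who wear sleep monitors can spend a night in a clinic.

The graphical theory of transportability does not use such links. It combines experimental distributions from a source environment $\Pi$ with an observational distribution from a target environment $\Pi^*$, guided by a *selection diagram* whose $S$-nodes mark the mechanisms that may differ [1, 2]. Bareinboim and Pearl [1] showed that transport fails precisely in the presence of a structure called an *s-hedge*. Their counterexamples match the two environments separately, so they leave open what the joint distribution would reveal.

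We ask which s-hedges can be overcome by linking, and how many laboratory visits this takes. Section 2 gives three examples and Section 3 defines the problem. Section 4 describes the obstruction that survives linking. Section 5 gives an algorithm showing that there is no other. Section 6 discusses related work and Section 7 concludes. Longer proofs are in the appendices.

## 2 Motivation

Starred variables refer to a subject's field record. Subscripted variables refer to the same subject in the laboratory, under the indicated intervention. We write $P^*_x(y)$ for $P^*(y\mid do(x))$.

**Example 1.** *Morning coffee $X$ and the previous night's sleep $Z$ affect reaction time $Y$. People sleep differently in the laboratory, and unmeasured personal traits confound both causes with the outcome:*
$$X\to Y\leftarrow Z\leftarrow S,\qquad X\leftrightarrow Y\leftrightarrow Z.$$

This is the *sb-graph* of [1], in which $P^*_x(y)$ is not transportable. With linked records, we can give each subject the amount of sleep she had at home and randomize the coffee. Then
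$$P^*_x(y)=\sum_z \Pr(Z^*=z,\ Y_{x,z}=y). \tag{1}$$

**Example 2.** *The coffee is taken in the evening and acts through sleep:*
$$X\to Z\to Y,\qquad S\to Z,\qquad X\leftrightarrow Y\leftrightarrow Z.$$

This is the *sp-graph*, the other base case of the non-transportability proof in [1]. Here no amount of linked experimentation identifies the effect.

One might guess that linking fails whenever the treatment in an s-hedge feeds a mechanism that differs. The next example refutes this.

**Example 3.** *A circumstance $W$ with $m$ levels prompts a behavior $X$, whose consequence $Y$ cannot be reproduced in the laboratory:*
$$W\to X\to Y\leftarrow S,\qquad X\leftrightarrow W\leftrightarrow Y.$$

Expose each subject to the $m-1$ levels of $W$ that she did not meet in the field, and retain those who chose $x$ on all $m$ occasions. Then
$$P^*_x(y)=\Pr\big(Y^*=y \,\big|\, X^*=x,\ X_w=x\text{ for all }w\ne W^*\big). \tag{2}$$
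The treatment is never randomized, and the outcome is never measured in the laboratory. We will show that all $m-1$ sessions are needed.

The contributions of this article are:

- a necessary and sufficient condition for transportability with linked records, for every selection diagram and every limit on repeated experiments;
- a complete algorithm, polynomial when the limits are finite, and a proof of NP-completeness when they are not;
- a complete condition for finite limits when only some confounders are known to persist between occasions.

## 3 Preliminaries

Let $G$ be an acyclic causal diagram with directed edges and bidirected arcs over a set $V$ of finite-valued variables. Let $T\subseteq V$ be the set of variables that receive an $S$-node. Throughout, a set is *connected* if it is connected by the bidirected arcs inside it.

**Definition 1** (Linked model). *A linked model consists of mutually independent traits $U$, one for each arc and one for each variable, together with laboratory kernels $p_i(v_i\mid pa_i,u)$ and field kernels $p^*_i(v_i\mid pa_i,u)$ for $i\in V$. The kernels of $i$ depend only on the traits attached to $i$, and $p_i=p_i^*$ for $i\notin T$. A subject keeps the same traits on all occasions, and occasions are independent given the traits.*

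Deterministic kernels give structural causal models in which all exogenous variables persist. Other kernels allow fresh noise on each occasion. We assume *positivity*: for all functions $r_i$ from parent configurations $\pi$ to values of $i$,
$$\mathbb E\Big[\prod_{i\in V}\prod_{\pi}p_i^*(r_i(\pi)\mid\pi,U)\Big]>0 .$$
This holds, for instance, if all kernels are strictly positive.

In a laboratory *session*, the experimenter runs the mechanisms of some variables and holds the others at chosen values.

**Definition 2** (Budget and data). *A budget $k$ assigns to each variable a limit $k_i\in\{0,1,\dots,\infty\}$ on the number of sessions in which its mechanism is run on one linked subject. The data consist of all observational and interventional distributions of $\Pi$, obtained from unlinked subjects, and all numbers*
$$\mathbb E\Big[\prod_{i\in V}p_i^*(v_i\mid pa_i,U)\ \prod_{i\in V}\prod_{j=1}^{n_i}p_i(a_{ij}\mid\pi_{ij},U)\Big],\qquad n_i\le k_i,\ n_i<\infty. \tag{3}$$

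Each number (3) is the probability of a field record $\mathbf v$ together with certain laboratory results. Conversely, these numbers determine the outcome distribution of every protocol within the budget, adaptive or not.

As an illustration, the joint probability of $Y^*=y$ and the conditioning event in (2) is
$$\mathbb E\Big[\sum_w p_W(w\mid U)\prod_{w'}p_X(x\mid w',U)\,p_Y^*(y\mid x,U)\Big]=\mathbb E\Big[\prod_{w'}p_X(x\mid w',U)\Big]P_x^*(y),$$
because $X$ and $Y$ share no trait. This proves (2).

**Definition 3** ($k$-transportability). *For disjoint $\mathbf X,\mathbf Y\subseteq V$, the effect $P^*_{\mathbf x}(\mathbf y)$ is $k$-transportable if, for every choice of finite ranges, any two linked models with the same data agree on it for all $\mathbf x,\mathbf y$.*

Let $D$ consist of $\mathbf Y$ and its ancestors in the diagram with $\mathbf X$ deleted. Call the maximal connected subsets of $D$ *components*. Put $Q^*[A]=\mathbb E\prod_{i\in A}p_i^*$ and $Q[A]=\mathbb E\prod_{i\in A}p_i$. Independence of the traits gives the factorization of Tian and Pearl [3],
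$$P^*_{\mathbf x}(\mathbf y)=\sum_{D\setminus\mathbf Y}\ \prod_{\text{components }C}Q^*[C]. \tag{4}$$
If $C\cap T=\emptyset$, then $Q^*[C]=Q[C]$, which an unlinked experiment supplies. Only components that meet $T$ need attention.

## 4 Characterizing relations transportable through linking

The budget will enter through two sets:
$$O=T\cup\{i:k_i=0\},\qquad L=\{i\notin T:k_i=\infty\}.$$
For a linked subject, the field mechanisms in $O$ are seen only in the field, while those in $L$ can be explored exhaustively. For a component $C$, call $R=C\cap O$ its set of *roots*.

In Example 3 we kept the subjects whose $X$ took the same value whatever its input. We call this *freezing* $X$. Freezing cuts the arrows into a variable, but it also selects subjects on that variable's traits. The next definition accounts for both consequences.

**Definition 4** ($\ell$-hedge). *Let $C$ be a component and let $\Phi\subseteq L\setminus C$ be a set of frozen variables. A set $F\supsetneq C$ is an $\ell$-hedge (linked hedge) for $(C,\Phi)$ if*

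1. *$F$ is connected, and*
2. *every node of $F\setminus(C\cup\Phi)$ has a directed path to $R$ inside $F\setminus\Phi$.*

If all limits are zero, then $R=C$ and $\Phi=\emptyset$. For $C$ meeting $T$, this is the s-hedge of [1], stated in terms of vertex sets. Positive limits shrink $R$ to $C\cap T$, so the paths must reach a mechanism that differs.

With positive limits, $R=\{Z\}$ in Examples 1 and 2. In Example 1, $X$ has no directed path to $Z$, so there is no $\ell$-hedge for $\Phi=\emptyset$. In Example 2, $\{X,Z,Y\}$ is an $\ell$-hedge whether or not $X$ is frozen. In Example 3, $\{W,X,Y\}$ is an $\ell$-hedge for $\Phi=\emptyset$, and there is none for $\Phi=\{X\}$.

**Theorem 1.** *Suppose that some component $C$ meeting $T$ has an $\ell$-hedge for every $\Phi\subseteq L\setminus C$. Then $P^*_{\mathbf x}(\mathbf y)$ is not $k$-transportable.*

*The two models witnessing this can be taken deterministic. On the same ranges, if the infinite limits are replaced by any finite number, they can instead be taken with strictly positive kernels.*

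*Proof.* See Appendix 2. ∎

Different sets $\Phi$ may be blocked by different $\ell$-hedges, and the proof must defeat all of them with one pair of models. The ranges it uses grow with the finite limits. The next theorem shows that they must.

**Theorem 2.** *In Example 3, let $X$ and $Y$ be binary and let $W$ have $m\ge2$ levels. Whatever $k_W$ and $k_Y$ are, the data determine $P_x^*(y)$ in all linked models if and only if $k_X\ge m-1$.*

*Proof.* See Appendix 2. ∎

Thus (2) cannot be obtained by any argument that fixes the number of sessions and ignores the ranges. This includes do-calculus on a network with one copy of $G$ per occasion.

## 5 A complete algorithm for transportability with linked records

Fix a component $C$ meeting $T$ and a set $\Phi\subseteq L\setminus C$. Let $K$ consist of $R$ and the nodes with a directed path to $R$ inside $C$. The algorithm takes the mechanisms of $K$ from the field and those of $C\setminus K$ from a single session. Define
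$$\tilde p_i=\prod_\pi p_i(v_i\mid\pi,U)\quad(i\in\Phi),\qquad \tilde p_i=p_i^*(v_i\mid pa_i,U)\quad(i\notin\Phi).$$
For $H\subseteq V$, put
$$\tilde Q[H]=\mathbb E\prod_{i\in H}\tilde p_i,\qquad q_H(\mathbf v,\mathbf v')=\mathbb E\Big[\prod_{i\in H}\tilde p_i\prod_{i\in C\setminus K}p_i(v_i'\mid pa_i',U)\Big].$$
Order $V$ with $\Phi$ first and the remaining variables topologically. Write $H^{\le i}$ and $H^{<i}$ for the corresponding initial segments of $H$.

**Algorithm $\ell$ID$(C,\Phi)$**

1. Set $H=V$ and read $q_V$ from the data.
2. While one of the following steps applies, perform it.
   - *Sum.* If $i\in H\setminus(K\cup\Phi)$ has no child in $H\setminus\Phi$, compute $q_{H\setminus\{i\}}=\sum_{v_i}q_H$ and remove $i$ from $H$.
   - *Divide.* Let $H'$ be the set of nodes of $H$ not connected to $C$ within $H\cup C$. If $H'\neq\emptyset$, compute $q_{H\setminus H'}=q_H/\tilde Q[H']$ and remove $H'$ from $H$. Here
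   $$\tilde Q[H']=\tilde Q[H'\cap\Phi]\prod_{i\in H'\setminus\Phi}\frac{\tilde Q[H^{\le i}]}{\tilde Q[H^{<i}]}. \tag{5}$$
3. If $H=K$, return $q_K(\mathbf v,\mathbf v)$. Otherwise, FAIL.

**Theorem 3** (soundness). *Every quantity used by $\ell$ID is computable from the data, and any expression it returns equals $Q^*[C]$.*

*Proof.* See Appendix 2. ∎

**Theorem 4.** *$\ell$ID$(C,\Phi)$ fails if and only if there is an $\ell$-hedge for $(C,\Phi)$.*

*Proof.* See Appendix 2. ∎

**Corollary 1** (completeness). *$P^*_{\mathbf x}(\mathbf y)$ is $k$-transportable if and only if, for every component $C$ meeting $T$, some $\Phi\subseteq L\setminus C$ admits no $\ell$-hedge. In that case, substituting the outputs of $\ell$ID into (4) gives a transport formula.*

*Proof.* Combine Theorems 1, 3 and 4. ∎

**Corollary 2** (zero, one or infinity). *Whether an effect is $k$-transportable depends only on whether each $k_i$ is zero, positive and finite, or infinite. If all limits are finite, this is decidable in polynomial time, and one session per linked subject suffices.*

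*Proof.* The criterion involves $k$ only through $O$ and $L$. If $L=\emptyset$, then $\Phi=\emptyset$, and $q_V$ requires one session. Each component can use its own sample of subjects. ∎

**Corollary 3.** *If all limits are positive and no variable in $T\cap D$ is a descendant of $\mathbf X$, then the effect is transportable with one session per subject, whatever the pattern of confounding.*

*Proof.* By maximality of $C$, an $\ell$-hedge for $(C,\emptyset)$ contains a node outside $D$. Its directed path to $R\subseteq T\cap D$ must meet $\mathbf X$, contrary to the hypothesis. ∎

With unlimited sessions, freezing a variable can remove one obstruction and create another. The resulting choice is computationally hard.

**Theorem 5.** *Deciding $k$-transportability is NP-complete. It remains so with one treatment, one outcome, three $S$-nodes, and all limits infinite.*

*Proof.* See Appendix 2. ∎

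Finally, some confounders are passing states rather than traits. Call an arc *unstable* if its latent variable has the same law on every occasion but is otherwise arbitrarily coupled across occasions. Latent variables of different arcs remain independent, and the data are the outcome distributions of all protocols within the budget.

Let $R^+$ be the smallest subset of $C$ that contains $C\cap O$ and is closed under two operations: adding a parent that lies in $C$, and adding a neighbor in $C$ across an unstable arc.

**Theorem 6.** *Suppose that all limits are finite and any given set of arcs is unstable. Then Corollary 1 holds with $R$ replaced by $R^+$, both in Definition 4 and in $\ell$ID.*

*Proof.* See Appendix 2. ∎

If every arc is unstable, then $R^+=C$, and linking gains nothing over [1].

## 6 Other perspectives on repeated observation

Transportability has been extended to arbitrary collections of experiments from several domains [4] and to counterfactual queries [5]. In both extensions, each input distribution belongs to a single domain. The input here is a joint distribution across domains.

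The closest work on joint distributions across regimes is by Raghavan and Bareinboim. They characterize the counterfactual distributions that can be sampled when a unit cannot undergo the same mechanism twice [6], and they give a complete algorithm for identification from a given collection of counterfactual distributions [7]. When kernels are deterministic, a fixed protocol of ours can be written as such a collection by treating $S$ as manipulable. Our criterion ranges over all protocols within a budget, including those whose length grows with the ranges of the variables. It also covers fresh noise and, for finite limits, unstable confounders.

Persistent traits with fresh noise are a standard assumption for nonseparable panel models [8], and crossover designs have been used to identify mediation effects [9]. The subjects retained in (2) resemble the always-takers of [10], a principal stratum in the sense of [11]. Those works study particular designs and estimands rather than arbitrary diagrams.

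Several tools are borrowed. The sum and divide steps adapt the c-component calculus [3, 12, 13], and hedges originate in [12]. Response types and twin networks are due to Balke and Pearl [14]. Lemma 1 follows Evans's idea [15] of perturbing an independent model along connected sets. The need for counterexamples that respect positivity was stressed in [16].

## 7 Conclusions

Linking separates the obstructions of [1] into three kinds. Some disappear after one laboratory session. Some disappear only when certain mechanisms are explored exhaustively. The rest survive every protocol. Corollary 1 tells them apart from the diagram alone.

The analysis assumes that linked subjects are a random sample and that sessions have no carry-over effects. Two questions are not settled here: the general trade-off between given ranges and given finite limits, of which Theorem 2 is one case, and unlimited sessions in the presence of unstable confounders.

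## Appendix 1: constructing models with the same data

A *type* of variable $i$ is a stochastic matrix $\theta_i(a\mid\pi)$ with one row for each parent configuration. A subject's traits determine her field types $\theta_i=p^*_i(\cdot\mid\cdot,U)$. A *measure* will mean a finitely supported signed measure on types, and it is *centered* if its total mass is zero.

A *data monomial* with field record $\mathbf v$ is a function
$$f(\theta)=\prod_{i\in V}\theta_i(v_i\mid pa_i)\prod_{i\notin T}\prod_{j=1}^{n_i}\theta_i(a_{ij}\mid\pi_{ij}),\qquad n_i\le k_i,\ n_i<\infty .$$
A measure on tuples of types is *silent* if it integrates every data monomial to zero.

Given strictly positive types $m_i$, we use a base law $\mu=\bigotimes_i\mu_i$ in which $\mu_i$ has mean $m_i$. There are two versions.

- **(D)** $\mu_i$ is the law of a deterministic type whose outputs are drawn independently from the rows of $m_i$. Every deterministic type has positive probability.
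- **(P)** For finite limits, $\mu_i$ is uniform on a grid of strictly positive types symmetric about $m_i$. The grid has enough points to determine every polynomial of degree at most $k_i+1$ on the affine space of matrices with unit row sums.

In version (P), every linear functional on those polynomials is represented by a measure on the grid. We may therefore move any measure onto the grid without changing its mass, its mean, or the integral of any data monomial.

**Lemma 1.** *Let $t\in T$, and let*
$$\Delta=\sum_s\ \bigotimes_{i\in F_s}\Delta_i^s\otimes\bigotimes_{i\notin F_s}\mu_i$$
*be a finite sum in which each $F_s$ is connected and contains $t$, and each $\Delta^s_i$ is centered and supported within the support of $\mu_i$. If $\Delta$ is silent, then for small $\varepsilon>0$ there are two linked models with the same data whose field types have laws $\mu$ and $\mu+\varepsilon\Delta$.*

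*Proof.* For each $s$, choose a spanning tree of arcs in $F_s$ and place an independent fair sign on each of its arcs. Let $\xi^s_i$ be the product of these signs at $i$. Given the signs, let the private trait of $i$ select its type from
$$\mu_i+\sum_{s:\,i\in F_s}\varepsilon^{1/|F_s|}\,\xi_i^s\,\Delta_i^s .$$
For small $\varepsilon$, this is a probability measure with the same support as $\mu_i$, so positivity holds.

Expand the product of these measures over $i$. In each term, every variable picks either $\mu_i$ or one index $s$. Averaging over the signs kills the term unless, for each $s$, the variables picking $s$ are none or all of $F_s$. Since $t$ belongs to every $F_s$ and picks only once, at most one index is used. The joint law is therefore $\mu+\varepsilon\Delta$. Setting $\varepsilon=0$ gives the other model.

For $i\in T$, draw the laboratory type from $\mu_i$ independently of everything else. Each number (3) is then a common constant times the integral of a data monomial, so the two models agree on it. The unlinked distributions do not involve the field type of $t$, and every term of $\Delta$ is centered at $t$. They agree as well. ∎

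## Appendix 2: proofs

### Proof of Theorem 1

Let $n=|V|$, and let $d$ be one more than the largest finite limit, with $d=1$ if there is none. Choose the ranges in topological order so that each has even size, larger than $d+n$ and at least the number of parent configurations. Each variable then has an injective deterministic type $\iota_i$.

**Step 1: a perturbation that changes the effect.** For each $i\in D$, fix a function $\sigma_i$ on its range that takes the values $\pm1$ equally often. Let each node of $D\setminus\mathbf Y$ select one child in $D$. Put
$$e_i=\sigma_i\prod_{j\text{ selects }i}\sigma_j .$$
Under the uniform distribution on the values of $D$, the $e_i$ are independent fair signs, and $\prod_{i\in D}e_i=\prod_{i\in\mathbf Y}\sigma_i$.

Let $m_i=(1+e_i/2)/|\mathrm{range}(i)|$ for $i\in D$, and let $m_i$ be uniform otherwise. Fix $\mathbf x$. For matrices $h_i$ with zero row sums, $i\in C$, define
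$$\Lambda_{\mathbf y}(h)=\sum_{D\setminus\mathbf Y}\ \prod_{i\in C}h_i\prod_{i\in D\setminus C}m_i .$$
The choice $h_i=e_i/|\mathrm{range}(i)|$ gives
$$\sum_{\mathbf y}\Lambda_{\mathbf y}(h)\prod_{i\in\mathbf Y}\sigma_i=2^{-|D\setminus C|}\neq0 .$$
Each $\Lambda_{\mathbf y}$ is multilinear. Hence $\Lambda_{\mathbf y}(h)\ne0$ for some $\mathbf y$ and some matrices of the elementary form
$$h_i(a\mid\pi)=1[\pi=\pi_i]\,\big(1[a=a_i^+]-1[a=a_i^-]\big).$$

Fix these matrices. Let $\theta_i^\pm$ agree with $\iota_i$ except that it outputs $a_i^\pm$ at $\pi_i$, and put
$$\kappa=\bigotimes_{i\in C}\big(\delta_{\theta_i^+}-\delta_{\theta_i^-}\big).$$
Call a field record a *hit* if $pa_i=\pi_i$ for every $i\in R$. Then:

**(H)** If the record of a data monomial is not a hit, integrating the monomial against $\kappa$ gives zero.

Indeed, some root $i$ has $pa_i\ne\pi_i$. Since $i\in O$, the monomial involves only that row of $\theta_i$, and $\theta_i^+$ and $\theta_i^-$ agree there.

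**Step 2: centering upstream variables.**

**Lemma 2.** *Let $N\subseteq V\setminus C$, and suppose that each node of $N$ has a directed path to $R$ inside $N\cup C$. Put*
$$\nu_N=\bigotimes_{i\in N\cap L}\delta_{\iota_i}\otimes\bigotimes_{i\in N\setminus L}\mu_i .$$
*There is a linear combination $\gamma_N$ of products of centered measures, with one factor for each $i\in N$, such that $\kappa\otimes(\nu_N-\gamma_N)\otimes\rho$ is silent for every measure $\rho$ on the remaining variables.*

*Proof.* Let $H$ consist of $R$ and the nodes with a directed path to $R$ inside $N\cup C$. For each $i\in H\setminus R$, choose a child $c(i)\in H$. We process $H$ in reverse topological order, expanding $\nu_N$ into a linear combination of point masses. Within each term, every processed node $i$ receives a set $J_i$ of parent configurations.

For $i\in R$, set $J_i=\{\pi_i\}$. For any other $i$, let $\Gamma_i$ be the set of values of $i$ that occur in $J_{c(i)}$, and choose a value $b_i\notin\Gamma_i$. There are three cases.

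- If $i\in C\setminus R$, set $J_i=\iota_i^{-1}(\Gamma_i)\cup\{\pi_i\}$.
- If $i\in N\cap L$, set $J_i=\iota_i^{-1}(\Gamma_i)$.
- If $i\in N\setminus L$, a data monomial involves at most $d$ rows of $\theta_i$. Let $\theta^J$ keep the rows of $\theta$ indexed by $J$ and output $b_i$ in all other rows. For any function $f$ of at most $d$ rows, Möbius inversion gives
$$f(\theta)=\sum_{|I|\le d}\ \sum_{J\subseteq I}(-1)^{|I\setminus J|}f(\theta^J),$$
because the inner sum vanishes when $I$ contains a row that $f$ ignores. Use this identity to replace $\mu_i$ in the current term by a combination of point masses at types $\theta^J$ with $|J|\le d$. No data monomial changes its integral. In each new term, set $J_i=J$.

In all cases $|J_i|\le\max(d,|J_{c(i)}|+1)$. Thus $|\Gamma_i|\le d+n$, and $b_i$ exists. Every type now assigned to a node $i\in H\setminus R$, including both $\theta_i^\pm$, has the following property:

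$(*)$ It can output a value in $\Gamma_i$ only at an input in $J_i$.

Let $\beta_i$ be the type that always outputs $b_i$. It satisfies $(*)$ vacuously. In each term, replace every factor $\delta_{\theta_i}$ with $i\in N$ by $\delta_{\theta_i}-\delta_{\beta_i}$. Call the result $\gamma_N$.

It remains to show that the added products are silent when combined with $\kappa$ and $\rho$. By (H), only hits need checking. Suppose that a hit has nonzero probability under types satisfying $(*)$. Working backwards from $R$, we find $v_i\in\Gamma_i$ and $pa_i\in J_i$ for every $i\in H\setminus R$. But each added product assigns $\beta_i$ to some $i$, which forces $v_i=b_i\notin\Gamma_i$. So every hit has probability zero there. ∎

**Step 3: combining the hedges.** For $\Psi\subseteq L\setminus C$ and $i\notin C$, define
$$\nu_i^\Psi=\begin{cases}\mu_i-\delta_{\iota_i},& i\in\Psi,\\ \delta_{\iota_i},& i\in L\setminus\Psi,\\ \mu_i,& i\notin L.\end{cases}$$
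The products $\nu^\Psi=\bigotimes_{i\notin C}\nu_i^\Psi$ sum over $\Psi$ to $\bar\mu=\bigotimes_{i\notin C}\mu_i$. More generally, for $A\subseteq V\setminus C$,
$$\sum_{\Psi':\,\Psi'\cap A=\Psi\cap A}\nu^{\Psi'}=\bigotimes_{i\in A}\nu_i^\Psi\otimes\bigotimes_{i\notin A\cup C}\mu_i=:\nu^{\Psi,A}.$$

For each $\Phi$, choose an $\ell$-hedge $C\cup A_\Phi$ with $A_\Phi\cap C=\emptyset$. It is also an $\ell$-hedge for every member of the family
$$\mathcal E_\Phi=\{\Psi:\Psi\cap A_\Phi=\Phi\cap A_\Phi\}.$$
These families cover all subsets of $L\setminus C$. If an intersection of them contains $\Psi$, it equals $\{\Psi':\Psi'\cap A=\Psi\cap A\}$, where $A$ is the union of the corresponding sets $A_\Phi$. A union of $\ell$-hedges for $(C,\Psi)$ is again one. Inclusion–exclusion therefore gives
$$\bar\mu=\sum_s\pm\,\nu^{\Psi_s,A_s},$$
where each $C\cup A_s$ is an $\ell$-hedge for $(C,\Psi_s)$.

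In term $s$, the factors on $A_s\cap\Psi_s$ are already centered. The factors on $N=A_s\setminus\Psi_s$ form $\nu_N$, and Definition 4 supplies the paths that Lemma 2 requires. Replace $\nu_N$ by $\gamma_N$ and call the resulting measure $\omega_s$. Then
$$\Delta=\kappa\otimes\Big(\bar\mu-\sum_s\pm\,\omega_s\Big)$$
is silent. Each of its product terms is centered at every node of a connected set, either $C$ or $C\cup A_s$, and has the factor $\mu_i$ elsewhere.

In version (D), all types used are deterministic. In version (P), we cap the infinite limits and move each factor onto the grid. In either case Lemma 1 applies, with any $t\in C\cap T$.

The effect is the integral of $\sum_{D\setminus\mathbf Y}\prod_{i\in D}\theta_i$, which involves only the types in $D$. By maximality of $C$, each $A_s$ contains a node outside $D$. As $\omega_s$ is centered at that node, it contributes nothing. The effects in the two models thus differ by $\varepsilon\Lambda_{\mathbf y}(h)\ne0$. ∎

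### Proof of Theorem 2

Sufficiency is (2). Suppose that $k_X\le m-2$, and let each $\mu_i$ be uniform on deterministic types. Let $\nu$ be uniform on the types of $X$ that output zero at an odd number of inputs. Any $m-1$ rows have the same law under $\nu$ as under $\mu_X$, so data monomials cannot distinguish the two.

Let $\gamma$ be the law obtained by drawing the type of $X$ from $\nu$ and then choosing $W$ uniformly among its zeros. By symmetry, $W$ is uniform. Both marginals of $\gamma-\mu_W\otimes\nu$ vanish, so it is a sum of products of centered measures.

Let $\kappa$ be the difference of the point masses at two types of $Y$ that differ only at $X=1$. Put
$$\Delta=\kappa\otimes\big(\mu_W\otimes\mu_X+(\gamma-\mu_W\otimes\nu)\big).$$
On data monomials, $\Delta$ acts as $\kappa\otimes\gamma$. That measure is silent, since $X^*=0$ under $\gamma$. Lemma 1 applies with the connected sets $\{Y\}$ and $\{W,X,Y\}$, and $P^*_{X=1}(y)$ changes by $\pm\varepsilon$. ∎

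### Proof of Theorem 3

The function $q_V$ is an instance of (3). For a frozen variable, the field supplies the factor at its actual input and the laboratory supplies the others. Each variable in $C\setminus K$ lies outside $O\cup\Phi$ and is run once.

Frozen factors have no parent arguments, and the session factors depend on $\mathbf v'$ rather than $\mathbf v$. In a sum step, $v_i$ therefore occurs only in its own kernel, which sums to one.

In a divide step, $H'$ shares no trait with $(H\setminus H')\cup C$, so $q_H=q_{H\setminus H'}\tilde Q[H']$. For the same reason, each ratio in (5) equals $\tilde Q[(H')^{\le i}]/\tilde Q[(H')^{<i}]$, and the product telescopes. All denominators are nonzero, by positivity applied to constant functions $r_i$.

The terms of (5) are available. Summing $q_H$ over the session outcomes gives $\tilde Q[H]$, and summing out the later variables gives its initial segments. The factor $\tilde Q[H'\cap\Phi]$ is the probability of finitely many laboratory results on variables in $L$.

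Finally, $p_i=p_i^*$ on $C\setminus K$, so $q_K(\mathbf v,\mathbf v)=Q^*[C]$. ∎

### Proof of Theorem 4

Neither step removes a node of $K$. At termination, $H\cup C$ is connected, and every node of $H\setminus(K\cup\Phi)$ has a child in $H\setminus\Phi$. Each such node thus has a directed path in $H\setminus\Phi$ to $K$, and on to $R$. If $H\subseteq C$, these paths show that $H=K$. On failure, therefore, $H\cup C\supsetneq C$ is an $\ell$-hedge.

Conversely, let $F$ be an $\ell$-hedge. Let $F^\circ$ consist of $F\cap\Phi$, the roots, and all nodes with a directed path to $R$ inside $F\setminus\Phi$. Then $F^\circ\cup C=F$. As long as $F^\circ\subseteq H$, neither step can remove a node of $F^\circ$. The final $H$ contains the nonempty set $F\setminus C$, so the algorithm fails. ∎

### Proof of Theorem 5

One set $\Phi$ for each component is a certificate, which $\ell$ID checks in polynomial time.

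For hardness, take a 3-CNF formula in which some variable occurs with both signs. Introduce nodes $X,Y,B,B'$, and two nodes $W_o,Z_o$ for each occurrence $o$ of a literal. Let $T=\{B,X,Y\}$ and make all limits infinite. The directed edges are
$$W_o\to Z_o\to B\to X\to Y,\qquad B'\to X .$$
The arcs are:

- $B\leftrightarrow W_{o_1}\leftrightarrow W_{o_2}\leftrightarrow W_{o_3}\leftrightarrow Y$ for each clause $(o_1,o_2,o_3)$;
- $Y\leftrightarrow B'$;
- $B'\leftrightarrow Z_o$ for positive $o$, and $X\leftrightarrow Z_o$ for negative $o$;
- $Z_o\leftrightarrow Z_{o'}$ whenever $o$ and $o'$ are complementary.

For the effect $P^*_x(y)$, we have $D=C=R=\{Y\}$.

Suppose that $\Phi$ admits no $\ell$-hedge. It contains no complementary pair $Z_o,Z_{o'}$, since $\{Y,B',Z_o,Z_{o'},X\}$ would be an $\ell$-hedge. It also contains some $Z_o$ from every clause. Otherwise that clause's three $W$-nodes, all the $Z$-nodes, and $\{X,Y,B,B'\}$ would form an $\ell$-hedge. Making $o$ true whenever $Z_o\in\Phi$ therefore satisfies the formula.

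Conversely, given a satisfying assignment, let $\Phi=\{Z_o:o\text{ is true}\}$, and suppose that $F$ is an $\ell$-hedge. For true $o$, we have $W_o\notin F$, since its only child is frozen. This breaks every bidirected path from $B$ to $Y$, so $B\notin F$. Hence $F$ contains no $W$-node and no unfrozen $Z$-node.

Every bidirected path from $X$ to $Y$ uses a complementary pair, and these cannot both be frozen. Thus $X\notin F$, and so $B'\notin F$. No $Z$-node is joined to $Y$ by an arc, which leaves $F=\{Y\}$, a contradiction. Corollary 1 completes the reduction. ∎

### Proof of Theorem 6

*Sufficiency.* Here $\Phi=\emptyset$ and $K=R^+$. In $q_H$, let each factor use the latent values of its own occasion. The sum and divide steps remain valid because different arcs are independent. No unstable arc joins $K$ to $C\setminus K$, so each unstable latent variable enters $q_K$ through at most one occasion. Hence $q_K(\mathbf v,\mathbf v)=Q^*[C]$. Theorem 4 is purely graphical and is unchanged.

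*Necessity.* Repeat the proof of Theorem 1 in version (P), with roots $R^+$. Keep all latent variables of that construction fixed across occasions, which is one permitted coupling. Only property (H) needs a new argument.

Give each unstable arc inside $R^+$ an additional fair sign, drawn afresh on every occasion. For $i\in R^+$, let $\tau_i$ be the product of these signs at $i$, and index the rows of its types by $(\pi,\tau_i)$. Choose a value $z_i$ that differs from the $i$-coordinate of $\pi_j$ for every child $j\in R^+$. Replace the factor of $\kappa$ at $i$ by a measure on the grid representing the functional
$$f\longmapsto \frac{d}{d\eta}\,f\big(\zeta_i+\eta\,\tau_i h_i\big)\Big|_{\eta=0},$$
where $\zeta_i$ is the type that always outputs $z_i$. This measure is centered and has mean $\tau_ih_i$. Since $\prod_{i\in R^+}\tau_i=1$ on each occasion, the change in the effect is still $\varepsilon\Lambda_{\mathbf y}(h)$.

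Apply $\kappa$ to a data monomial, now averaged over the fresh signs. By the product rule, each resulting term picks one occasion for each $i\in R^+$. The factor of $i$ is $\tau_ih_i$ on that occasion and $\zeta_i$ on the others. Three facts hold in any term with nonzero average.

1. Each $i\in C\cap O$ picks the field, since its field type appears nowhere else.
2. If $j$ picks the field, then $pa_j=\pi_j$. Each parent $i\in R^+$ of $j$ then has field value different from $z_i$, and must also pick the field.
3. The two ends of an unstable arc inside $R^+$ pick the same occasion. Otherwise one of its fresh signs appears exactly once and averages to zero.

By the definition of $R^+$, every root picks the field, so the record is a hit. This proves (H). Steps 2 and 3 use only (H) and the fact that the root factors are centered, so they apply as before. ∎

## References

1. Bareinboim E, Pearl J. A general algorithm for deciding transportability of experimental results. *Journal of Causal Inference*, 2013. arXiv:1312.7485.
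2. Pearl J, Bareinboim E. Transportability of causal and statistical relations: a formal approach. AAAI, 2011.
3. Tian J, Pearl J. A general identification condition for causal effects. AAAI, 2002.
4. Lee S, Correa JD, Bareinboim E. General transportability: synthesizing observations and experiments from heterogeneous domains. AAAI, 2020.
5. Correa JD, Lee S, Bareinboim E. Counterfactual transportability: a formal approach. ICML, 2022.
6. Raghavan A, Bareinboim E. Counterfactual realizability. ICLR, 2025.
7. Raghavan A, Bareinboim E. Causal identification from counterfactual data: completeness and bounding results. ICML, 2026.
8. Chernozhukov V, Fernández-Val I, Hahn J, Newey W. Average and quantile effects in nonseparable panel models. *Econometrica*, 2013.
9. Imai K, Tingley D, Yamamoto T. Experimental designs for identifying causal mechanisms. *Journal of the Royal Statistical Society A*, 2013.
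10. Angrist JD, Imbens GW, Rubin DB. Identification of causal effects using instrumental variables. *Journal of the American Statistical Association*, 1996.
11. Frangakis CE, Rubin DB. Principal stratification in causal inference. *Biometrics*, 2002.
12. Shpitser I, Pearl J. Identification of joint interventional distributions in recursive semi-Markovian causal models. AAAI, 2006.
13. Huang Y, Valtorta M. Pearl's calculus of intervention is complete. UAI, 2006.
14. Balke A, Pearl J. Probabilistic evaluation of counterfactual queries. AAAI, 1994.
15. Evans RJ. Margins of discrete Bayesian networks. *Annals of Statistics*, 2018.
16. Kivva Y, Mokhtarian E, Etesami J, Kiyavash N. Revisiting the general identifiability problem. UAI, 2022.
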